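# The Rate Loss of Overlapping Side Information: The Binary "Dirty" Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the binary doubly-dirty multiple access channel (MAC), each interference is known to one transmitter, and a linear code achieves a single-user outer bound. We ask whether this remains true when each interference is known to a subset of the transmitters and the subsets overlap. For the noiseless binary channel with independent uniform interferences and Hamming-weight constraints, we prove that the single-user bound is the sum capacity for all constraints if and only if the set-covering polyhedron of the subsets is integral. We then let each interference be known to two users, so that the subsets form a graph, and give all users the same constraint $q$. The sum capacity is $2q\log_2\frac{e}{\chi_f q}+o(q)$ as $q\to0$, where $\chi_f$ is the fractional chromatic number of the graph. It equals one bit exactly when $q\ge\frac12(1-1/\chi_f)$. The converses apply to linear and nonlinear codes alike.

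**Index Terms:** Dirty paper coding, distributed side information, covering codes, fractional chromatic number, polynomial Freiman–Ruzsa theorem.

## I. Introduction

Consider a binary MAC with $K$ users and $m\ge1$ interferences,
$$Y=X_1\oplus\cdots\oplus X_K\oplus S_1\oplus\cdots\oplus S_m .\tag{1}$$
Over a block of length $n$, the vectors $\mathbf S_1,\dots,\mathbf S_m$ are independent and uniform on $\mathbb Z_2^n$. The vector $\mathbf S_j$ is known non-causally to the users in a set $A_j\subseteq[K]$, and to nobody else. The sets $A_j$ are nonempty and distinct, and we call their family the *pattern*. If they all have two elements, the pattern is a *graph*.

User $i$ sends a function $\mathbf x_i$ of its message and of the interferences it knows. Its Hamming weight must satisfy $|\mathbf x_i|\le nq_i$, where $0\le q_i\le\frac12$. We write $C(\mathbf q)$ for the sum capacity under vanishing average error probability, and $C(q)$ when all $q_i=q$. Logarithms are to base 2, and $H_b$ is the binary entropy function.

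The case $A_1=\{1\}$, $A_2=\{2\}$ is the doubly-dirty MAC of Philosof and Zamir [1]. They showed that its sum capacity is $\min_iH_b(q_i)$, that a linear code achieves it, and that single-letter random binning does not. Gaussian versions in which each interference is known to one user were studied in [2], [3], and coset codes for general two-user channels in [4]. Interference known to all users is treated in [2], [5], and a single informed user in [6], [7]. To our knowledge, general overlapping patterns have not been considered.

The converse of [1] extends to every pattern. Only the users in $A_j$ can react to $S_j$, and together they can flip at most a fraction $q(A_j)=\sum_{i\in A_j}q_i$ of the coordinates. This gives the *single-user bound*
$$C(\mathbf q)\le H_b(a(\mathbf q)),\qquad a(\mathbf q)\triangleq\min\Big\{\tfrac12,\ \min_j q(A_j)\Big\}.\tag{2}$$
By [1], the bound is tight for the doubly-dirty MAC: cancelling both interferences costs no more than cancelling the harder one. *For which patterns is this true, and how much is lost when it is false?*

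The smallest new case is the *triangle*, in which each of three users knows all of three interferences but one. This is the "number on the forehead" pattern of [8]. Assigning each interference to one user, applying the scheme of [1] and time sharing achieves $H_b(3q/2)$, while (2) gives $H_b(2q)$. Neither is the capacity at small $q$.

We prove three results.

1. The bound (2) is tight for all $\mathbf q$ if and only if the pattern is *ideal*, in the sense of polyhedral combinatorics [9].
2. For every graph with equal constraints, the loss relative to (2) is $2q\log(\chi_f/2)+o(q)$ as $q\to0$. A similar formula holds for a class of symmetric patterns with larger sets.
3. For every graph, we determine the constraints under which the sum capacity is one bit.

The direct parts combine the coset scheme of [1] with a Reed–Solomon code. The main work is the converse of the second result, which must exclude nonlinear codes. We first show that any nearly optimal code is approximately linear. This step uses Marton's conjecture, proved by Gowers, Green, Manners and Tao [10]. We then show that linearity forces users who share an interference to transmit on almost disjoint sets of coordinates. These sets form a fractional coloring.

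Sections II–IV present the three results. Section V gives a better scheme for the triangle and a conjecture on its capacity at intermediate $q$. The two longer converses are in the appendices.

## II. The Sum Capacity for Ideal Patterns

**Definition 1.** A pattern is *ideal* if every vertex of
$$Q=\{x\in\mathbb R_+^K:\ x(A_j)\ge1\text{ for all }j\}$$
is a 0/1 vector.

Disjoint sets, bipartite graphs and families of intervals are ideal. Odd cycles are not [9].

**Theorem 1.** *If the pattern is ideal, then $C(\mathbf q)=H_b(a(\mathbf q))$ for all $\mathbf q$. Otherwise, let $x$ be a non-integral vertex of $Q$. For every $0<a\le\frac12$, the constraints $\mathbf q=ax$ satisfy $a(\mathbf q)=a$ and $C(\mathbf q)<H_b(a)$.*

The proof uses three lemmas. Let $\mathcal N_i=\{j:i\in A_j\}$, let $\mathbf X_B=\bigoplus_{i\in B}\mathbf X_i$, and let $\mathbf S_{-j}$ denote all interferences other than $\mathbf S_j$. A *strategy* of length $n$ is a choice of functions $\mathbf X_i=f_i(\mathbf S_j:j\in\mathcal N_i)$ with $|\mathbf X_i|\le nq_i$. It carries no message. Its *gain* is
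$$r\triangleq n-H(\mathbf Y).$$

**Lemma 1.** *We have $C(\mathbf q)\le\sup r/n$, over all lengths and strategies. Every strategy satisfies $r\le H(\mathbf X_{A_j}|\mathbf S_{-j})$ for all $j$.*

*Proof.* Let $W$ be the tuple of messages. Fano's inequality gives $n\sum_iR_i\le n-H(\mathbf Y|W)+o(n)$. Fixing the value $w$ that minimizes $H(\mathbf Y|W=w)$ yields a strategy and proves the first claim.

Given $\mathbf S_{-j}$, the inputs of the users outside $A_j$ are fixed. Hence
$$\mathbf Y\oplus\mathbf X_{A_j}\ \text{ is uniform given }\mathbf S_{-j},\tag{3}$$
and so $n\le H(\mathbf Y)+H(\mathbf X_{A_j}|\mathbf S_{-j})$. ∎

Lemma 1 implies (2). Its proof allows every user to know all of $W$, so all our converses hold for a common message too.

**Lemma 2.** *Let $T$ be a random subset of $[K]$, and let $0\le p\le\frac12$ satisfy $pP(i\in T)\le q_i$ for all $i$. Then*
$$C(\mathbf q)\ge H_b(p)\min_jP(T\cap A_j\ne\emptyset).$$

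*Proof.* Assume the right side is positive. By rational approximation, with an arbitrarily small decrease of $p$, we may take $T$ uniform on a list $T_1,\dots,T_N$. Let each $A_j$ meet at least $k$ sets of the list. We show that the rate $\frac kNH_b(p)$ is achievable.

Divide the block into $N$ slots of length $\nu$. There are binary $\rho\times\nu$ matrices $\mathsf P$, with $\rho/\nu\to H_b(p)$, for which every syndrome has a coset leader of weight at most $p\nu$ [11]. Identify syndromes with elements of $\mathbb F=GF(2^\rho)$. For $2^\rho\ge N$ there are Vandermonde vectors $g_1,\dots,g_N\in\mathbb F^k$, any $k$ of which form a basis. Define the additive map
$$\Phi(\mathbf y)=\sum_{\sigma=1}^N(\mathsf P\mathbf y^{(\sigma)})\,g_\sigma ,$$
where $\mathbf y^{(\sigma)}$ is the part of $\mathbf y$ in slot $\sigma$.

- **Interferences.** For each $j$, fix $k$ slots $\sigma$ with $T_\sigma\cap A_j\ne\emptyset$, and one user of $T_\sigma\cap A_j$ in each. Expand $\Phi(\mathbf s_j)$ in the basis given by these slots. Assign each coefficient to the user chosen for its slot, who can compute it.
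- **Messages.** In each of the $k$ slots fixed for $j=1$, the chosen user is also assigned a message symbol $v_\sigma\in\mathbb F$ of its own.
- **Encoders.** In slot $\sigma$, each user in $T_\sigma$ sends the coset leader of the sum of the symbols assigned to it in that slot. The other users send zeros.
- **Decoder.** Compute $\Phi(\mathbf y)$. The interferences cancel and leave $\sum v_\sigma g_\sigma$, which determines the messages.

The sum rate is $k\rho/(N\nu)$. User $i$ has weight at most $p\nu\,\#\{\sigma:i\in T_\sigma\}\le nq_i$. ∎

**Lemma 3.** *Suppose $0<a=\min_jq(A_j)\le\frac12$ and $C(\mathbf q)=H_b(a)$. Then some set $T\subseteq\{i:q_i>0\}$ satisfies $|T\cap A_j|=1$ for every $j$ with $q(A_j)=a$.*

*Proof.* Call these indices $j$ *tight*, and let $m'$ be their number. Take a sequence of strategies with $r/n\to H_b(a)$. Let $t$ be a uniform coordinate, independent of the interferences, and call user $i$ *active* if $X_{i,t}=1$. For tight $j$, let $Z_j$ be the number of active users in $A_j$, and let $\pi_j=P(Z_j\text{ odd}\mid t,\mathbf S_{-j})$.

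We have $E\pi_j\le EZ_j\le a$, and Lemma 1 gives $r/n\le EH_b(\pi_j)$. Since $H_b'(a)\ge0$ and
$$H_b(\pi)\le H_b(a)+H_b'(a)(\pi-a)-2(\pi-a)^2,$$
it follows that $E(\pi_j-a)^2\to0$. Hence also $P(Z_j\ge2)\le EZ_j-E\pi_j\to0$. Call an outcome *good* if $Z_j\le1$ and $\pi_j\ge a/2$ for all tight $j$. Then $P(\text{good})\to1$.

Let $g$ be the number of tight $j$ with $Z_j\ge1$. At a good outcome with $g=k<m'$, choose a tight $j$ with $Z_j=0$ and resample $\mathbf S_j$. No active user sees the change, so all of them remain active. With probability at least $a/2$, a user in $A_j$ becomes active, and then $g\ge k+1$. Resampling any one fixed interference preserves the joint law, so a union bound over $j$ gives
$$\tfrac a2\,P(g=k,\ \text{good})\le m'P(g\ge k+1).$$
Thus $P(g\ge k)\le(1+2m'/a)P(g\ge k+1)+o(1)$. Starting from $P(g\ge0)=1$, we find that $P(g=m')$ stays bounded away from zero. Some good outcome therefore has $g=m'$, and its active users form $T$. ∎

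*Proof of Theorem 1.* ***The converse part.*** The bound (2) holds for all patterns. Let $x$ be a non-integral vertex of $Q$. Like every vertex, it lies in $[0,1]^K$ and has $\min_jx(A_j)=1$, so $a(ax)=a$. If $C(ax)=H_b(a)$, Lemma 3 gives a 0/1 vector that satisfies with equality every constraint of $Q$ that is tight at $x$. These equations have $x$ as their only solution, a contradiction.

***The direct part.*** Let the pattern be ideal and $a=a(\mathbf q)>0$. Since $\mathbf q/a\in Q$, it dominates a convex combination of 0/1 points of $Q$. Hence there is a random set $T$ that always meets every $A_j$ and has $aP(i\in T)\le q_i$. Apply Lemma 2 with $p=a$. ∎

In particular, for a graph and any $0<q\le\frac14$, Lemmas 2 and 3 show that $C(q)=H_b(2q)$ if and only if the graph is bipartite.

## III. The Rate Loss at Low Cost

Let $G$ be the graph on the users in which two users are adjacent if they share an interference. Its fractional chromatic number [12] is given by
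$$1/\chi_f=\max_T\min_iP(i\in T),\tag{4}$$
where $T$ ranges over random independent sets of $G$. By random thinning, an optimal $T$ may be taken to have $P(i\in T)=1/\chi_f$ for all $i$.

**Definition 2.** A pattern with $K\ge2$ is *symmetric* if all sets $A_j$ have the same size $d$, the sets $\mathcal N_i$ are distinct, and the permutations of users that preserve the pattern act transitively on the users.

**Theorem 2.** *Fix a pattern that is either a graph (with $d=2$) or symmetric. As $q\to0$,*
$$C(q)=dq\log\frac{e}{\chi_fq}+o(q).\tag{5}$$
*Equivalently, $H_b(dq)-C(q)=dq\log(\chi_f/d)+o(q)$.*

*Proof.* ***The direct part.*** Take the optimal $T$ above. It contains at most one user of each $A_j$, so $P(T\cap A_j\ne\emptyset)=d/\chi_f$. For $\chi_fq\le\frac12$, Lemma 2 gives
$$C(q)\ge\frac d{\chi_f}H_b(\chi_fq)=dq\log\frac e{\chi_fq}-O(q^2).$$

***The converse part*** is proved in Appendix I. ∎

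For example, let $2\le d<K$ and let every $d$ users share an interference. Then $\chi_f=K$, and the loss is $dq\log(K/d)+o(q)$.

The loss can be understood informally from the triangle. To reach (2), two users who share an interference must between them spread their $2nq$ ones over all $n$ coordinates. Each user, however, must cancel two interferences with one codeword. This requires its codewords to be nearly closed under addition, modulo the code used by the receiver. Its syndromes then account for almost everything that can be done on its coordinates, so a neighbor gains little by transmitting there. The three users thus need disjoint territories, and some pair has only $2n/3$ coordinates. Each of that pair's ones carries $\log(3/2)$ fewer bits.

## IV. The Cost of Full Rate

For a graph, the bound (2) reaches one bit at $q=\frac14$. The true threshold is again determined by $\chi_f$.

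**Theorem 3.** *Let the pattern be a graph. Then $C(\mathbf q)=1$ if and only if there is a random independent set $F$ with $P(i\in F)\ge1-2q_i$ for all $i$. In particular,*
$$C(q)=1\iff q\ge\tfrac12\big(1-1/\chi_f\big).$$

*Proof.* ***The direct part*** is Lemma 2 with $T=[K]\setminus F$ and $p=\frac12$. ***The converse part*** is proved in Appendix II. The last statement follows from (4). ∎

Table I compares Theorems 2 and 3 with the bounds that follow from the methods of [1].

**Table I. The triangle with equal constraints.**

| | Small $q$, up to $o(q)$ | Smallest $q$ giving one bit |
|---|---|---|
| Time sharing, $H_b(3q/2)$ | $\frac32q\log\frac{2e}{3q}$ | $1/3$ |
| Sum capacity | $2q\log\frac e{3q}$ | $1/3$ |
| Single-user bound, $H_b(2q)$ | $2q\log\frac e{2q}$ | $1/4$ |

## V. The Triangle

For the triangle, Lemma 2 gives both $\frac23H_b(3q)$ and $H_b(3q/2)$. One scheme contains the two.

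**Proposition 1.** *For the triangle and $0\le q\le\frac13$,*
$$C(q)\ge\max\Big\{\tfrac23H_b(p)+\tfrac13H_b(p'):\ 0\le p'\le p\le\tfrac12,\ p+p'\le3q\Big\}.\tag{6}$$

*Proof.* By continuity, assume $0<p'<p<\frac12$. For fixed $\delta>0$, a uniformly random binary matrix with $\nu$ columns and $\lfloor\nu(H_b(p)-\delta)\rfloor$ rows has, with probability tending to one, a leader of weight at most $p\nu$ for every syndrome [13], [11]. Apply this also, with $p'$, to its first $\lfloor\nu(H_b(p')-\delta)\rfloor$ rows. Call these rows $\mathsf P_0$ and the remaining rows $\mathsf P_1$, and let $\rho_0,\rho_1$ be their numbers.

Use three slots, and let $\mathbf s_\sigma$ be the interference unknown to user $\sigma$. In slot $\sigma$, user $\sigma+1$ (mod 3) sends a vector $\mathbf z_\sigma$ of weight at most $p'\nu$. It depends only on $\mathbf s_\sigma$, and is chosen so that $\tilde{\mathbf s}_\sigma=\mathbf s_\sigma\oplus\mathbf z_\sigma$ has zero $\mathsf P_0$-syndrome in that slot. Both users who know $\mathbf s_\sigma$ also know $\tilde{\mathbf s}_\sigma$.

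In the same slot, user $\sigma$ sends a vector of weight at most $p\nu$ with two prescribed syndromes:

- Its $\mathsf P_1$-syndrome is that of Lemma 2, with $T_\sigma=\{\sigma\}$, $k=2$ and interferences $\tilde{\mathbf s}_j$.
- Its $\mathsf P_0$-syndrome is a further message, plus the $\mathsf P_0$-syndromes in that slot of the two vectors $\tilde{\mathbf s}_j$ it knows.

The receiver recovers $2\rho_1+3\rho_0$ bits in $3\nu$ channel uses. Let $\nu\to\infty$ and then $\delta\to0$. ∎

**Conjecture 1.** *Equality holds in (6).*

Theorem 2 confirms this up to $o(q)$ as $q\to0$. Theorem 3 confirms that both sides first reach one bit at $q=\frac13$. We have no proof in between.

## VI. Summary

For the channel (1), the single-user bound is tight for all constraints exactly when the pattern is ideal. For graphs with equal constraints, the fractional chromatic number determines both the low-cost loss and the cost of full rate. The loss found in [1] belongs to random binning and disappears with linear codes. The loss caused by overlapping side information holds for every code. The exact capacity of non-ideal patterns at intermediate costs remains open.

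## Appendix I. Proof of the Converse Part of Theorem 2

Lemma 4 is a tool for Lemma 5, which finds linear structure in every nearly optimal strategy. Lemma 6 turns that structure into disjoint supports. Lemmas 7 and 8 derive the outer bound.

For a subspace $\mathcal H$, write $Z/\mathcal H$ for the coset of $Z$. For a random vector $Z$ in a finite binary vector space, let
$$\Delta_{\mathcal H}(Z)=\dim\mathcal H+2H(Z/\mathcal H)-H(Z),\qquad\Delta(Z)=\min_{\mathcal H}\Delta_{\mathcal H}(Z).$$
Since $H(Z)\le\dim\mathcal H+H(Z/\mathcal H)$, we have
$$H(Z/\mathcal H)\le\Delta_{\mathcal H}(Z),\qquad\dim\mathcal H\le H(Z)+\Delta_{\mathcal H}(Z).\tag{7}$$
Let $\Delta(Z|U)$ be the average of $\Delta$ over the conditional laws of $Z$ given $U$. The minimizing subspace may depend on $U$.

The quantity $\Delta_{\mathcal H}(Z)$ is twice the entropic Ruzsa distance from $Z$ to the uniform law on $\mathcal H$. The entropic polynomial Freiman–Ruzsa theorem [10, Theorem 1.8] therefore gives, for independent $V,V'$ in $\mathbb Z_2^n$,
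$$\Delta(V)\le12\Big[H(V\oplus V')-\tfrac12H(V)-\tfrac12H(V')\Big].\tag{8}$$

We identify binary vectors with their supports. If $Z\subseteq J$ for a fixed set $J$, then comparison with the law proportional to $\beta^{|z|}$ gives, for any $\beta>0$,
$$H(Z)\le E|Z|\log\tfrac1\beta+|J|\,\beta\log e.\tag{9}$$
Throughout, $0<a\le\frac12$ and $\ell=\log(1/a)$. Taking $\beta=a$ and $J=[n]$ gives
$$H(Z)\le\ell\,E|Z|+2na.\tag{10}$$

**Lemma 4.** *Let $Z$ be a function of independent variables $S_1,\dots,S_m$. Suppose $\Delta(Z|S_{-j})\le\varepsilon$ and $I(Z;S_{-j})\le\varepsilon$ for every $j$. Then some fixed subspace $\mathcal H$ satisfies*
$$H(Z/\mathcal H)\le42m\varepsilon,\qquad\dim\mathcal H\le H(Z)+42m\varepsilon.$$

*Proof.* Let $\mathcal G_j=\mathcal G_j(S_{-j})$ be the minimizing subspaces. By (7),
$$H(Z/\mathcal G_j\mid S_{-j})\le\varepsilon,\qquad E\dim\mathcal G_j\le H(Z)+\varepsilon.$$
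Given $Z$, draw $\tilde S$ from the conditional law of $S_{-1}$, independently of $S_1,\dots,S_m$. Put $\tilde{\mathcal G}=\mathcal G_1(\tilde S)$. Conditional independence gives $I(Z;S_{-j},\tilde S)\le2\varepsilon$. The cosets of $Z$ modulo two subspaces determine its coset modulo their intersection, so
$$H(Z)-2\varepsilon\le H(Z|S_{-j},\tilde S)\le E\dim(\mathcal G_j\cap\tilde{\mathcal G})+2\varepsilon.$$
Consider the subspace metric $\delta(\mathcal G,\mathcal G')=\dim\mathcal G+\dim\mathcal G'-2\dim(\mathcal G\cap\mathcal G')$. We obtain $E\delta(\mathcal G_j,\tilde{\mathcal G})\le10\varepsilon$, and hence $E\delta(\mathcal G_1,\mathcal G_j)\le20\varepsilon$, for all $j$.

Now replace $S_1,\dots,S_m$ by independent copies, one at a time. Step $j$ leaves $\mathcal G_j$ unchanged, so it moves $\mathcal G_1$ by at most $40\varepsilon$ on average. Two independent copies of $\mathcal G_1$ are thus at mean distance at most $40m\varepsilon$. Some fixed $\mathcal H$ therefore has $E\delta(\mathcal G_1,\mathcal H)\le40m\varepsilon$. This gives the bound on the dimension, and
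$$H(Z/\mathcal H)\le I(Z;S_{-1})+H(Z/\mathcal G_1\mid S_{-1})+E\delta(\mathcal G_1,\mathcal H)\le42m\varepsilon.\qquad∎$$

Call a pattern *separated* if $K\ge2$ and $\mathcal N_u\not\subseteq\mathcal N_v$ for all $u\ne v$. Write $\alpha\lesssim\beta$ if $\alpha\le\beta+cna$ for a constant $c$ that depends only on the pattern. Write $\alpha\approx\beta$ if this holds in both directions.

**Lemma 5.** *Let the pattern be separated, with $q(A_j)=a$ for all $j$, and put $h_i=nq_i\ell$. Consider a strategy with $r\ge na(\ell-\log K)$. For every user $u$ we have $H(\mathbf X_u)\gtrsim h_u$, and there is a fixed subspace $\mathcal L_u$ such that*
$$H(\mathbf X_u/\mathcal L_u)\lesssim0,\qquad H(\mathbf X_v/\mathcal L_u)\gtrsim h_v\quad\text{for every neighbor }v\text{ of }u.$$

*Proof.* Let $h(B)=\sum_{i\in B}h_i$ and $h=na\ell$, so that $h(A_j)=h$ for all $j$. Abbreviate $H(\,\cdot\,|\mathbf S_{-j})$ to $H^j(\cdot)$.

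***Step 1: near independence.*** By (10), $H(\mathbf X_i)\lesssim h_i$. The family consisting of $\mathbf Y$, $\mathbf S_{-j}$ and the $\mathbf X_i$ with $i\in A_j$ determines all the interferences. Its joint entropy is therefore $mn$. The sum of the entropies of its members exceeds the joint entropy by
$$D_j=\sum_{i\in A_j}H(\mathbf X_i)-r\lesssim0.$$
Since $D_j\ge0$, we get $H(\mathbf X_i)\approx h_i$ and $r\approx h$. The mutual information between two disjoint subfamilies is at most $D_j$. In particular, $H^j(\mathbf Y)\approx H(\mathbf Y)\approx n-h$.

For subspaces $\mathcal H,\mathcal H'$ determined by $\mathbf S_{-j}$, we shall use
$$H^j(Z/(\mathcal H\cap\mathcal H'))\le H^j(Z/\mathcal H)+H^j(Z/\mathcal H'),\tag{11}$$
$$n-E\dim\mathcal H\le H^j(\mathbf Y/\mathcal H)+\sum_{i\in A_j}H^j(\mathbf X_i/\mathcal H),\tag{12}$$
where (12) follows from (3).

Call $B\subseteq A_j$ *$j$-linear* if some $\mathcal H$ determined by $\mathbf S_{-j}$ satisfies
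$$E\dim\mathcal H\lesssim n-h+h(B),\qquad H^j(\mathbf Y/\mathcal H)\lesssim0,\qquad H^j(\mathbf X_i/\mathcal H)\lesssim0\quad(i\in B).$$
We call $\mathcal H$ a *witness* for $B$. The set $A_j$ is $j$-linear, with witness $\mathbb Z_2^n$.

***Step 2: $B=A_j\cap A_k$ is $j$-linear for $k\ne j$.*** Let $U$ consist of all interferences except $\mathbf S_j$ and $\mathbf S_k$. Put
$$V=\mathbf S_j\oplus\mathbf X_{A_j\setminus B},\qquad V'=\mathbf S_k\oplus\mathbf X_{A_k\setminus B}.$$
Given $U$, these are functions of $\mathbf S_j$ and of $\mathbf S_k$ respectively, so they are independent. Their sum differs from $\mathbf Y\oplus\mathbf X_B$ by a function of $U$. Hence
$$H(V\oplus V'|U)\le H(\mathbf Y)+H(\mathbf X_B)\lesssim n-h+h(B).$$
On the other hand,
$$H(V|U)\ge n-H(\mathbf X_{A_j\setminus B})\gtrsim n-h+h(B),$$
and the same bound holds for $V'$. Applying (8) for each value of $U$ gives $\Delta(V|U)\lesssim0$. By (7), the minimizing subspace $\mathcal H=\mathcal H(U)$ satisfies
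$$E\dim\mathcal H\lesssim H(V|U)\le H(V\oplus V'|U)\lesssim n-h+h(B),$$
$$H^j((\mathbf Y\oplus\mathbf X_B)/\mathcal H)=H(V/\mathcal H\mid U)\lesssim0.$$
Let $Z$ be one of the summands $\mathbf Y$ or $\mathbf X_i$, $i\in B$, and let $Z'$ be the tuple of the others. Then
$$H^j(Z/\mathcal H)\le H^j(Z/\mathcal H\mid Z')+D_j\le H^j((\mathbf Y\oplus\mathbf X_B)/\mathcal H)+D_j\lesssim0.$$

***Step 3: intersections of $j$-linear sets are $j$-linear.*** Let $\mathcal H,\mathcal H'$ be witnesses for $B,B'$. Applying (12) to $\mathcal H+\mathcal H'$ gives
$$E\dim(\mathcal H+\mathcal H')\gtrsim n-h+h(B\cup B').$$
The dimension formula then gives $E\dim(\mathcal H\cap\mathcal H')\lesssim n-h+h(B\cap B')$. By (11), $\mathcal H\cap\mathcal H'$ is a witness for $B\cap B'$.

Since the pattern is separated, $\bigcap_kA_k=\emptyset$ and $\bigcap_{k\in\mathcal N_u}A_k=\{u\}$. Thus $\emptyset$ is $j$-linear for all $j$, and $\{u\}$ is $j$-linear for all $j\in\mathcal N_u$.

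***Step 4: a fixed code for the receiver.*** The witness for $\emptyset$ and Step 1 give $\Delta(\mathbf Y|\mathbf S_{-j})\lesssim0$ and $I(\mathbf Y;\mathbf S_{-j})\lesssim0$ for all $j$. By Lemma 4, some fixed subspace $\mathcal C$ has
$$H(\mathbf Y/\mathcal C)\lesssim0,\qquad\dim\mathcal C\lesssim n-h.$$
By (12), $\sum_{i\in A_j}H^j(\mathbf X_i/\mathcal C)\gtrsim h$. Each term is $\lesssim h_i$, so
$$H^j(\mathbf X_i/\mathcal C)\approx h_i\qquad(i\in A_j).\tag{13}$$

***Step 5: a fixed subspace for user $u$.*** Let $Z=\mathbf X_u/\mathcal C$ and $j\in\mathcal N_u$, and let $\mathcal H$ be a witness for $\{u\}$. By (11),
$$E\dim(\mathcal H\cap\mathcal C)\ge H^j(\mathbf Y)-H^j(\mathbf Y/(\mathcal H\cap\mathcal C))\gtrsim n-h.$$
The image of $\mathcal H$ in $\mathbb Z_2^n/\mathcal C$ therefore has mean dimension $\lesssim h_u$. The conditional entropy of $Z$ modulo this image is at most $H^j(\mathbf X_u/\mathcal H)\lesssim0$. Together with (13), this gives $\Delta(Z|\mathbf S_{-j})\lesssim0$. Also $I(Z;\mathbf S_{-j})\le D_j\lesssim0$.

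Neither quantity changes if the interferences outside $\mathcal N_u$ are dropped from the conditioning, because $Z$ does not depend on them. Apply Lemma 4 in $\mathbb Z_2^n/\mathcal C$, with the variables $\mathbf S_j$, $j\in\mathcal N_u$. It gives a subspace $\mathcal L_u\supseteq\mathcal C$ with
$$H(\mathbf X_u/\mathcal L_u)\lesssim0,\qquad\dim\mathcal L_u\lesssim n-h+h_u.$$
For each $j\in\mathcal N_u$, (12) now gives $\sum_{v\in A_j\setminus\{u\}}H(\mathbf X_v/\mathcal L_u)\gtrsim h-h_u$. Each term is $\lesssim h_v$, so each is also $\gtrsim h_v$. ∎

The next proof borrows two devices. Hiding a sparse set in a random set comes from proofs of the spread lemma [14], [15]. Amplification by a union of independent copies comes from Bollobás and Thomason [16].

**Lemma 6.** *Let $c\ge0$, and let $M\ge2$ be an integer with $Ma\le1$. Let $\mathcal L\subseteq\mathbb Z_2^n$ be a subspace, and let $X$ be a random vector with*
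$$|X|\le na,\qquad H(X)\ge\ell E|X|-cna,\qquad H(X/\mathcal L)\le cna.$$
*Then there is a fixed set $\Theta\subseteq[n]$ such that*
$$E|X\setminus\Theta|\le\frac{(2c+4)\,na}{\log M},\tag{14}$$
*and every random vector $X'$ with $H(X'/\mathcal L)\ge\ell E|X'|-cna$ satisfies*
$$E|X'\cap\Theta|\le\frac{2(M^2+M+c+2)\,na}{\ell}.\tag{15}$$

*Proof.* Say that a set $\Omega\subseteq[n]$ *spans* $t$ if, modulo $\mathcal L$, the $t$-th unit vector lies in the span of the unit vectors indexed by $\Omega$. Let $\Omega_0$ contain each coordinate independently with probability $Ma$, independently of $X$. Put $\Omega=\Omega_0\cup X$ and
$$\Theta=\{t:\ P(\Omega\setminus\{t\}\text{ spans }t)\ge1/M\}.$$

***Proof of (14).*** Let $X^{\rm in}=X\cap\Theta$ and $X^{\rm out}=X\setminus\Theta$. By (10),
$$H(X^{\rm out}|X^{\rm in})=H(X)-H(X^{\rm in})\ge\ell E|X^{\rm out}|-(c+2)na.$$
Given $X$, the law of $\Omega\setminus\Theta$ has divergence $|X^{\rm out}|\log\frac1{Ma}$ from the law of $\Omega_0\setminus\Theta$. Hence $I(X;\Omega\setminus\Theta)\le(\ell-\log M)E|X^{\rm out}|$. Since $\Omega_0\cap\Theta$ is independent of $(X,\Omega\setminus\Theta)$,
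$$H(X^{\rm out}|\Omega)\ge H(X^{\rm out}|X^{\rm in},\Omega\setminus\Theta)\ge E|X^{\rm out}|\log M-(c+2)na.\tag{16}$$

For an upper bound, note that $\Omega$ and $X/\mathcal L$ determine the bit $X_t$, unless $t\in\Omega$ and $\Omega\setminus\{t\}$ spans $t$. The event $t\in\Omega_0$ is independent of $\Omega\setminus\{t\}$. So the mean number of these exceptional $t$ outside $\Theta$ is at most $E|X|+n\cdot Ma\cdot\frac1M\le2na$. Thus $H(X^{\rm out}|\Omega)\le(c+2)na$, which with (16) proves (14).

***Proof of (15).*** Let $\Omega^*$ be the union of $M$ independent copies of $\Omega$, independent of $X'$. Then $E|\Omega^*|\le M(M+1)na$. Each $t\in\Theta$ is spanned by $\Omega^*$ with probability at least $1-(1-1/M)^M\ge\frac12$. Let $X''$ consist of the elements of $X'$ not spanned by $\Omega^*$, so that
$$E|X''|\le E|X'|-\tfrac12E|X'\cap\Theta|.$$
Given $\Omega^*$ and $X''$, the coset $X'/\mathcal L$ takes at most $2^{|\Omega^*|}$ values. By (10),
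$$H(X'/\mathcal L)=H(X'/\mathcal L\mid\Omega^*)\le M(M+1)na+\ell E|X'|-\tfrac\ell2E|X'\cap\Theta|+2na.$$
Comparing this with the hypothesis on $X'$ gives (15). ∎

Define
$$\kappa=\max_T\min_jP(T\cap A_j\ne\emptyset),$$
where $T$ ranges over random independent sets of $G$. A uniformly random singleton shows that $\kappa\ge1/K$.

**Lemma 7.** *Fix a separated pattern, and let $q(A_j)=a$ for all $j$. As $a\to0$, uniformly over lengths and strategies,*
$$r/n\le a\log(e\kappa/a)+o(a).$$

*Proof.* We may assume $r\ge na(\ell-\log K)$, since otherwise the bound holds. By Lemma 5, we can apply Lemma 6 to $X=\mathbf X_u$ and $\mathcal L=\mathcal L_u$, with $X'=\mathbf X_v$ for any neighbor $v$ of $u$. The constant $c$ depends only on the pattern. Take $M=\lceil\ell^{1/3}\rceil$, call the resulting set $\Theta_u$, and put
$$J_u=\Theta_u\setminus\bigcup_{v\text{ adjacent to }u}\Theta_v.$$
By (14) and (15), $\sum_uE|\mathbf X_u\setminus J_u|\le\eta na$ for small $a$. Here $\eta=c'/\log\ell\to0$, and $c'$ depends only on the pattern.

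For a uniform coordinate $t$, the set $\{u:t\in J_u\}$ is a random independent set. Hence, for some $j$, the set $J=\bigcup_{u\in A_j}J_u$ has $|J|\le\kappa n$. Let $x=E|\mathbf X_{A_j}\setminus J|\le\eta na$. For small $a$,
$$\begin{aligned}r&\le H(\mathbf X_{A_j}\cap J)+H(\mathbf X_{A_j}\setminus J)\\&\le(na-x)\log\frac\kappa a+na\log e+x\log\frac1{\eta a}+\eta na\log e\\&\le na\log\frac{e\kappa}a+na\,\eta\log\frac e{\kappa\eta}.\end{aligned}$$
The first line follows from Lemma 1. The second follows from (9), with $\beta=a/\kappa$ and $\beta=\eta a$ respectively. The third uses $x\le\eta na$. ∎

**Lemma 8.** *For a graph or a symmetric pattern, $\kappa\le d/\chi_f$.*

*Proof.* For a symmetric pattern, apply a uniformly random symmetry to a set attaining $\kappa$. The result still attains $\kappa$, and it contains every user with the same probability $\tau$. Then $\kappa=d\tau\le d/\chi_f$.

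For a graph we use an exchange argument. By the minimax theorem, there is a probability vector $y$ on the users with $y(F)\le1/\chi_f$ for every independent set $F$. Let $T$ be a random independent set with $P(i\in T)=1/\chi_f$ for all $i$. If $F$ is independent, with neighborhood $\Gamma(F)$, then $(T\setminus\Gamma(F))\cup F$ is independent. Its mean weight is
$$\frac{1-y(\Gamma(F))-y(F)}{\chi_f}+y(F)\le\frac1{\chi_f}.$$
Since $\chi_f\ge2$, this gives $y(F)\le y(\Gamma(F))$.

Now let $\tau_u$ be the marginals of a set attaining $\kappa$, so that $\tau_u+\tau_v\ge\kappa$ on every edge. For $s\ge0$, the set $F_s=\{u:\tau_u<\kappa/2-s\}$ is independent, and its neighbors have $\tau_v>\kappa/2+s$. Integrating $y(F_s)\le y(\Gamma(F_s))$ over $s$ gives
$$\sum_uy_u[\kappa/2-\tau_u]^+\le\sum_uy_u[\tau_u-\kappa/2]^+,$$
where $[z]^+=\max\{z,0\}$. Hence $\kappa/2\le\sum_uy_u\tau_u\le1/\chi_f$. ∎

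**Proof of Theorem 2, converse part.** In a symmetric pattern, the sets $\mathcal N_i$ are distinct and have equal size, so the pattern is separated. Lemmas 1, 7 and 8 with $a=dq$ give the upper bound in (5).

For a bipartite graph, $\chi_f=2$ and (2) suffices. For any other graph, repeatedly delete vertices of degree at most one. What remains has minimum degree at least two, so it is separated. It has the same $\chi_f$, because a leaf can be added to an independent set whenever its neighbor is absent, and this happens with probability $1-1/\chi_f\ge1/\chi_f$.

Given a strategy for the original graph, fix the interferences on the deleted edges at values that minimize the conditional entropy of $\mathbf Y$. The deleted users then send constants. We obtain a strategy for the remaining graph with at least the same gain, and Lemmas 1, 7 and 8 apply. ∎

## Appendix II. Proof of the Converse Part of Theorem 3

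Suppose $C(\mathbf q)=1$. By Lemma 1 there is a sequence of strategies with $H(\mathbf Y)/n\to0$. Fix an integer $L\ge2$. We first build a product set of interferences on which the output is constant. The construction uses iterated conditional copies, as in entropy proofs of Sidorenko-type inequalities [17].

Start from $(\mathbf Y,\mathbf S_1,\dots,\mathbf S_m)$. For $j=1,\dots,m$ in turn, replace $\mathbf S_j$ by $L$ copies $\mathbf S_j^1,\dots,\mathbf S_j^L$. Draw them independently from the conditional law of $\mathbf S_j$ given $\mathbf Y$ and all the other current vectors. By induction, for every $\omega\in[L]^m$ the tuple $(\mathbf Y,\mathbf S_1^{\omega_1},\dots,\mathbf S_m^{\omega_m})$ has the original law. All $L^m$ choices of $\omega$ thus produce the same output.

Define the *deficiency* of the current interference vectors as their total number of bits minus their joint entropy given $\mathbf Y$. Initially it equals $H(\mathbf Y)$. At step $j$, it is the deficiency of the other vectors plus $n-H(\mathbf S_j\mid\mathbf Y,\text{others})$. Both terms are nonnegative, and the step multiplies the second by $L$. The final deficiency is therefore at most $L^mH(\mathbf Y)=o(n)$.

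Choose a uniform coordinate $t$, and let $s_j(\alpha)$ be the $t$-th bit of $\mathbf S_j^\alpha$. By subadditivity of entropy, these $mL$ bits tend to the uniform law. Hence
$$\gamma_j\triangleq\Big|\frac1L\sum_\alpha(-1)^{s_j(\alpha)}\Big|\qquad\text{satisfies}\qquad E\gamma_j\le L^{-1/2}+o(1).\tag{17}$$

Now fix a realization of $t$ and of all the copies. Let $x_u(\omega)$ be the $t$-th bit sent by user $u$ under the choice $\omega$. It depends only on the $\omega_j$ with $j\in\mathcal N_u$, and
$$\bigoplus_ux_u(\omega)\oplus\bigoplus_js_j(\omega_j)\quad\text{does not depend on }\omega.\tag{18}$$
Two distinct edges $j,k$ at $u$ have no other common user. By (18), every mixed second difference of $x_u$ in $\omega_j$ and $\omega_k$ vanishes. Up to a constant, we therefore have
$$x_u(\omega)=\bigoplus_{j\in\mathcal N_u}\phi_{uj}(\omega_j)$$
for some functions $\phi_{uj}:[L]\to\mathbb Z_2$. For an edge $A_j=\{u,v\}$, (18) also shows that $\phi_{uj}\oplus\phi_{vj}\oplus s_j$ is constant.

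Put $\beta_{uj}=\big|\frac1L\sum_\alpha(-1)^{\phi_{uj}(\alpha)}\big|$. Any $\xi,\xi'\in\{\pm1\}$ satisfy $\xi+\xi'\le1+\xi\xi'$. Apply this to $\pm(-1)^{\phi_{uj}}$ and $\pm(-1)^{\phi_{vj}}$, with signs chosen to make both averages nonnegative. Averaging over $\alpha$ gives
$$\beta_{uj}+\beta_{vj}\le1+\gamma_j.$$
We may therefore let each edge $j$ independently select at most one endpoint, choosing $u$ with probability $\beta_{uj}/(1+\gamma_j)$. Let $F$ be the set of users selected by all their edges. It is independent. Given the realization, it contains $u$ with probability
$$\prod_{j\in\mathcal N_u}\frac{\beta_{uj}}{1+\gamma_j}\ \ge\ \prod_{j\in\mathcal N_u}\beta_{uj}-\sum_j\gamma_j\ \ge\ \frac1{L^m}\sum_\omega(-1)^{x_u(\omega)}-\sum_j\gamma_j.$$
Taking expectations, and using the weight constraint and (17), we obtain
$$P(u\in F)\ge1-2q_u-mL^{-1/2}-o(1).$$
The laws on independent sets form a compact set. Passing to the limit along the strategies, and then letting $L\to\infty$, completes the proof. ∎

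## References

[1] T. Philosof and R. Zamir, "The rate loss of single-letter characterization: The 'dirty' multiple access channel," arXiv:0803.1120, 2008.

[2] T. Philosof, R. Zamir, U. Erez and A. Khisti, "Lattice strategies for the dirty multiple access channel," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] I.-H. Wang, "Approximate capacity of the dirty multiple-access channel with partial state information at the encoders," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[4] A. Padakandla and S. S. Pradhan, "Achievable rate region based on coset codes for multiple access channel with states," arXiv:1301.5655, 2013.

[5] Y.-H. Kim, A. Sutivong and S. Sigurjónsson, "Multiple user writing on dirty paper," in *Proc. IEEE ISIT*, 2004.

[6] A. Somekh-Baruch, S. Shamai and S. Verdú, "Cooperative multiple-access encoding with states available at one transmitter," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

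[7] S. P. Kotagiri and J. N. Laneman, "Multiaccess channels with state known to some encoders and independent messages," *EURASIP J. Wireless Commun. Netw.*, 2008.

[8] A. K. Chandra, M. L. Furst and R. J. Lipton, "Multi-party protocols," in *Proc. ACM STOC*, 1983.

[9] G. Cornuéjols, *Combinatorial Optimization: Packing and Covering*. SIAM, 2001.

[10] W. T. Gowers, B. Green, F. Manners and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025; arXiv:2311.05762.

[11] G. Cohen, I. Honkala, S. Litsyn and A. Lobstein, *Covering Codes*. North-Holland, 1997, Ch. 12.

[12] E. R. Scheinerman and D. H. Ullman, *Fractional Graph Theory*. Wiley, 1997.

[13] V. M. Blinovskii, "Lower asymptotic bound on the number of linear code words in a sphere of given radius in $F_q^n$," *Probl. Inf. Transm.*, vol. 23, 1987.

[14] R. Alweiss, S. Lovett, K. Wu and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, vol. 194, 2021.

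[15] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik, "A second moment proof of the spread lemma," arXiv preprint, 2022.

[16] B. Bollobás and A. Thomason, "Threshold functions," *Combinatorica*, vol. 7, 1987.

[17] B. Szegedy, "An information theoretic approach to Sidorenko's conjecture," arXiv:1406.6738, 2014.
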